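# Tight Welfare Bounds for Posted Prices in Battery Charging Games with Rationing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Home batteries let a power grid use energy that would otherwise be wasted, but their owners respond to prices rather than to the needs of the grid. In the battery charging game of Krogmann, Lenzner, Skopalik and Sträubig, every pricing scheme analyzed so far has a price of anarchy that is at least linear in the number of time steps $T$.

We determine what the best prices achieve when line and battery capacities do not change over time. The grid, the supplies and the demands may be arbitrary. We study rationing equilibria, in which the operator matches buyers and sellers at the posted price, and we show that they always exist. For these equilibria, the optimal price of anarchy is $\Theta(\log T/\log\log T)$. The upper bound holds in expectation for a random tariff that depends only on $T$. The lower bound holds for all prices that depend only on time, even if they are tailored to the instance. If every battery is small relative to the total storage at its node, the same tariff bounds the loss in strong Nash equilibria, whenever they exist, by $O((\log T/\log\log T)^2)$. With time-varying capacities, or with plain Nash equilibria, even the best prices can lose a factor of $\Omega(T)$.

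## 1 Introduction

Renewable energy is often produced far from where it is needed, and at the wrong time. Batteries help with both problems. Besides storing energy until there is demand, they can spread a burst of production over a long period, so that it fits through a thin power line. The same energy may therefore have to pass through several batteries, each of whose owners wants to sell for more than she paid.

Krogmann, Lenzner, Skopalik and Sträubig [13] model this as a game. An operator announces one price per time step, battery owners trade at these prices, and welfare is the amount of energy that reaches consumers. Their results are mostly negative, and they ask whether natural pricing schemes or structural properties of the network allow better bounds.

The difficulty is that prices have two conflicting tasks. They must rise along every chain of batteries, or some owner will refuse to take part. They must also fall frequently, or the owners will keep their batteries full instead of reusing them. In a large grid, both are needed at many time scales at once. We show that, for fixed capacities, one price signal can do both with a sublogarithmic loss, and we determine the order of this loss for rationing equilibria.

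### 1.1 Related Work

The closest work is [13]. It shows that ascending prices have a price of stability of at least $\lfloor T/2\rfloor$, already for one battery of fixed capacity. Prices that follow the sign of the net supply have an unbounded price of stability, and uniform prices make every admissible profile an equilibrium. For $T>2$, the price of anarchy is unbounded when at most $T-2$ agents cooperate. The only general upper bound given there is $T$, for ascending prices and coalitions of $T-1$ agents. We use the model of [13], but none of its theorems.

Anunrojwong et al. [3] and Jiang, Nie and Skoulakis [12] obtain constant bounds for batteries that influence a linear market price. Their losses come from market power, whereas ours come from a congested network with posted prices.

Fixed-price equilibria with rationing are due to Drèze [8] and Bénassy [5]. We adapt Drèze's definition and fixed-point argument to energy networks. Stability in supply chains [14] is a related notion. The strong price of anarchy was introduced in [1], and removing coalition members one at a time is a standard way to bound it [4]. Charging an optimal trade either to a used resource or to an agent's profit is familiar from posted-price mechanisms [9].

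Our main tool is a smoothing operator. It is a clipped form of total variation denoising [15], applied at several scales in the spirit of [16]. Its analysis uses an observation of Crandall and Tartar [7] on order-preserving maps, and an additivity of variation that is also known for other nonlinear smoothers [2]. Averaging over time is an established technique for flows over time [10], but a single averaging scale does not suffice here.

### 1.2 Our Contribution

Call an instance *static* if its line and battery capacities are constant over time. Our main result is that **on static instances, the price of anarchy of rationing equilibria under the best price profile is $\Theta(\log T/\log\log T)$.** It has three parts.

- Rationing equilibria exist for every instance and every price profile (Theorem 2). Nash equilibria need not exist [13].
- A random tariff with $O(\log T/\log\log T)$ price levels achieves the bound in expectation. It needs no information about the grid, the batteries, the supply or the demand (Theorem 3).
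- An operator who knows the entire instance cannot do asymptotically better (Theorem 5).

Rationing equilibria are not among the solution concepts of [13], so we also prove two bounds for the original concepts. Both apply whenever the respective equilibria exist. On static instances with small batteries, the same tariff has a strong price of anarchy of $O((\log T/\log\log T)^2)$ (Theorem 4). On arbitrary instances, two random price levels guarantee that Nash equilibria obtain, in expectation, $1/12$ of the best flow that stores each unit of energy at most once (Theorem 1).

Finally, the main result needs both fixed capacities and some coordination. If either is dropped, even the best price profile can lose a factor of $\lfloor T/2\rfloor$ (Theorem 6).

## 2 Model and Preliminaries

We use the model of [13] and write $r^+=\max(r,0)$.

**Energy Network Graph.** The grid is a directed graph $(V,E)$, with one copy for each step $t\in[T]$, where $T\ge2$. Each line $e_t$ has a capacity. A source $x$ is joined to each node $v_t$ by a *supply edge*, and $v_t$ is joined to a sink $y$ by a *demand edge*. Their capacities are the net supply and the net demand of $v_t$. The lines, supply edges and demand edges of step $t$ are its *grid edges*.

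An agent $b\in B$ is located at a node $v^b$. She has battery nodes $b_1,\dots,b_T$ and capacitated *battery edges* $(b_t,b_{t+1})$. Her *transaction edges* are the charge edges $(v^b_t,b_t)$ and the discharge edges $(b_t,v^b_t)$. In the resulting graph $G$, the transaction edges are unbounded and all other capacities are finite. The maximum flow value of $G$ is $\mathrm{OPT}$. In a *static* instance, all copies of a line $e$ have the same capacity $\kappa_e$, and all battery edges of an agent $b$ have the same capacity $\kappa_b$.

**Strategies.** A strategy $s_b\in\mathbb R^T$ specifies how much $b$ charges ($s_{b,t}>0$) or discharges ($s_{b,t}<0$). Her state of charge $z_{b,t}=\sum_{\tau\le t}s_{b,\tau}$ must lie between $0$ and the capacity of $(b_t,b_{t+1})$. For a profile $\mathbf s$, the graph $G_{\mathbf s}$ gives the charge and discharge edges the capacities $s_{b,t}^+$ and $(-s_{b,t})^+$. The *welfare* $W(\mathbf s)$ is the maximum flow value of $G_{\mathbf s}$.

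A strategy is *admissible* if every maximum flow of $G_{\mathbf s}$ saturates all its transaction edges. A profile is admissible if all its strategies are. Admissibility forces $z_{b,T}=0$, so we require this of all strategies.

**Prices and Payoffs.** A price profile is a vector $\mathbf p\in\mathbb R^T$. It is *tie-free* if its entries are distinct. The *profit* of $s_b$ is $-\sum_t p_ts_{b,t}$. The utility $u_b(\mathbf s)$ is this profit if $s_b$ is admissible, and $-\infty$ otherwise.

**Equilibria.** In a *Nash equilibrium*, no agent can increase her utility. In a *strong equilibrium*, no coalition of any size can increase the utility of all its members. Both are admissible, since doing nothing gives utility $0$.

Our third notion describes an operator who clears each step at the posted price. In one part $X_t$ of the grid, energy is abundant: agents may buy freely, but their sales are capped. Elsewhere they may sell freely, but their purchases are capped. The operator moves as much energy as possible from the first part to the second.

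**Definition 1 (Rationing Equilibrium).** An admissible profile $\mathbf s$ is a *rationing equilibrium* if there are a maximum flow $f$ of $G_{\mathbf s}$ and sets $X_1,\dots,X_T\subseteq V$ with the following properties.

- **(R1)** In each step $t$, the flow $f$ saturates all grid edges leaving $X_t\cup\{x\}$ and is zero on all grid edges entering this set.
- **(R2)** Each $s_b$ maximizes profit among the strategies $s'_b$ that satisfy $s'_{b,t}\ge\min(s_{b,t},0)$ whenever $v^b\in X_t$, and $s'_{b,t}\le\max(s_{b,t},0)$ whenever $v^b\notin X_t$.

**Efficiency.** For a given equilibrium notion, let $\underline W(\mathbf p)$ be the infimum of the welfare over all equilibria. If there are none, set $\underline W(\mathbf p)=\mathrm{OPT}$. Following [13], the price of anarchy under the best prices is
$$\mathrm{PoA}_{\mathrm{ANY}}=\sup_G\inf_{\mathbf p}\frac{\mathrm{OPT}}{\underline W(\mathbf p)}.$$
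A random tariff with $\mathbb E[\underline W(\mathbf p)]\ge\mathrm{OPT}/c$ on all instances of a class shows $\mathrm{PoA}_{\mathrm{ANY}}\le c$ for that class.

## 3 Preliminary Observations

A flow in $G_{\mathbf s}$ decomposes into $x$–$y$ paths and cycles. Each cycle consists of lines of a single step. A *stint* of a path is a maximal part of it inside one battery.

**Observation 1 (Admissible Profiles).** Let $\mathbf s$ be admissible and let $f$ be a maximum flow of $G_{\mathbf s}$.

(a) $\sum_b u_b(\mathbf s)\le W(\mathbf s)\cdot\max_{t\le t'}(p_{t'}-p_t)$.

(b) In the residual graph of $f$, the source reaches no battery node, and no battery node reaches the sink.

*Proof.* For (a), note that the profits of the stints of a path telescope.

For (b), a residual path from $x$ can enter a battery only through a reversed discharge edge. From there we can return to $x$ by reversing a flow path. So the reversed discharge edge lies on a residual cycle, and some maximum flow does not saturate that edge. This contradicts admissibility. The claim for $y$ is symmetric. ∎

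An agent can always cancel a small part of a purchase against a sale, provided that her battery allows it. This respects the caps in (R2) and gives the following.

**Observation 2 (Cancellation).** Let $\mathbf p$ be tie-free and let $s_b$ satisfy (R2). Suppose that $b$ charges in step $t$ and discharges in step $t'$. Then $p_{t'}>p_t$ in each of these cases:

- $t<t'$, and $z_{b,\tau}>0$ for all $t\le\tau<t'$;
- $t'<t$, and $z_{b,\tau}$ is below capacity for all $t'\le\tau<t$.

The next observation relates our notion to Nash equilibria.

**Observation 3 (Unilateral Deviations).** In a rationing equilibrium, no agent can gain by a deviation that keeps the profile admissible.

*Proof.* Let $(s'_b,\mathbf s_{-b})$ be admissible, with maximum flow $f'$. We show that $s'_b$ respects the caps in (R2).

Suppose that $v^b\notin X_t$ and $s'_{b,t}>\max(s_{b,t},0)$. On the grid edges of step $t$, the difference $f'-f$ contains an $f$-residual path from $x$ or $y$ to $v^b_t$. By (R1), it starts at $y$. Its reversal shows that $b_t$ reaches $y$ in the residual graph of $f'$, contradicting Observation 1(b). The other cap is symmetric. ∎

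## 4 Two Price Levels

We begin with a simple use of random prices. Let $\mathrm{OPT}_1$ be the largest value of a flow in $G$ that decomposes into paths with at most one stint each.

**Theorem 1 (Two Prices, Nash Equilibria).** Draw each $p_t$ independently and uniformly from $\{0,1\}$. On every instance, Nash equilibria satisfy $\mathbb E[\underline W(\mathbf p)]\ge\mathrm{OPT}_1/12$.

*Proof.* Fix paths $P$ with values $g_P$ that attain $\mathrm{OPT}_1$. Keep those that have no stint, or whose stint goes from price $0$ to price $1$. Their total value $F$ satisfies $\mathbb E[F]\ge\mathrm{OPT}_1/4$. Let $\mathbf s$ be a Nash equilibrium with maximum flow $f$ and welfare $W$. We show $F\le3W$.

In the residual graph of $f$, let $X$ be the set of nodes reachable from $x$, and let $D$ be the set of nodes that reach $y$. These sets are disjoint and contain no battery nodes. The edges leaving $X$ are saturated and have total capacity $W$, and no flow enters $X$.

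Form an auxiliary network on $X$ by redirecting all leaving edges to a new sink. For each kept path $P$ that reaches its charging node without leaving $X$, add an edge of capacity $g_P$ from this node to the new sink. The initial parts of the kept paths form a flow of value $F$. Now augment $f$ to a maximum flow of this network, which never decreases the flow on an edge into the sink. The result saturates all redirected edges and sends amounts $a_P\le g_P$ over the new edges, with $\sum_Pa_P\ge F-W$. Here $a_P=0$ if $P$ has no new edge.

The symmetric construction on $D$ gives amounts $c_P$. Hence $m_P=\min(a_P,c_P)$ satisfies $\sum_Pm_P\ge F-2W$.

Let $s'_b$ carry $m_P$ units on the stint of each kept path $P$ through $b$, and let $m_b$ be the total of these amounts. Take a maximum flow for the profile $(0,\mathbf s_{-b})$. Of each of its paths, retain the part from its last exit from $X$ to its next entry into $D$. The two auxiliary flows can feed and drain these parts and the stints of $s'_b$ at the same time. Thus
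$$W(s'_b,\mathbf s_{-b})\ge W(0,\mathbf s_{-b})+m_b.$$
Every maximum flow must therefore send $m_b$ units through $b$. So $s'_b$ is admissible, and $u_b(\mathbf s)\ge m_b$. Summing over $b$ and using Observation 1(a) gives $F-2W\le W$. ∎

## 5 More Than Two Price Levels

To compete with $\mathrm{OPT}$, we must also reward transfers between batteries. We first settle existence, then analyze our tariff, and finally prove the lower bounds.

### 5.1 Equilibrium Existence

**Theorem 2 (Equilibrium Existence).** Every instance has a rationing equilibrium for every price profile. It can be chosen as a limit of rationing equilibria for tie-free price profiles.

*Proof.* First let $\mathbf p$ be tie-free, and let $\Lambda$ exceed all battery capacities. Give each node $v_t$ a variable $q(v_t)\in[-2,2]$, and fix $q(x)=-1$ and $q(y)=1$. Consider the following best responses.

- Agent $b$ maximizes profit subject to $-\Lambda(1+q(v^b_t))^+\le s_{b,t}\le\Lambda(1-q(v^b_t))^+$ for all $t$.
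- Each grid edge $e$ chooses $f(e)$ between $0$ and its capacity so as to maximize $f(e)\,(q(\text{head})-q(\text{tail}))$.
- Each node $v_t$ chooses $q(v_t)$ to maximize $q(v_t)\zeta(v_t)$. Here $\zeta(v_t)$ is its net outflow on grid edges plus $\sum_{b:v^b=v}s_{b,t}$.

The agents' feasible sets are nonempty polytopes whose right-hand sides vary continuously, so they vary continuously [11]. Berge's maximum theorem and Kakutani's theorem [6] give a fixed point.

All nodes with $\zeta>0$ have $q=2$, and all nodes with $q=2$ have $\zeta\ge0$. No agent charges in the set $\{q=2\}$, and no grid flow leaves it. So the sum of $\zeta$ over this set is at most $0$, and hence $\zeta\le0$ everywhere. Symmetrically, $\zeta\ge0$. Thus $f$ extends to a flow of $G_{\mathbf s}$ that saturates all transaction edges. The sets $X_t=\{v:q(v_t)\le0\}$ satisfy (R1). They also satisfy (R2), since a limit of at least $\Lambda$ never binds.

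Next we check admissibility. The value $q$ does not increase along residual grid edges. A residual path enters a battery only where the agent discharges, so at $q>-1$. It leaves only where she charges, so at $q<1$. Therefore $x$ reaches neither a battery node nor $y$, and no battery node reaches $y$. In particular, $f$ is a maximum flow.

A residual cycle through a transaction edge must then avoid $x$ and $y$, so it changes the time step only inside batteries. By Observation 2, each passage through a battery strictly lowers the price. Hence no such cycle exists, and $\mathbf s$ is admissible.

For arbitrary $\mathbf p$, take tie-free profiles converging to $\mathbf p$. Pass to a subsequence on which the sets $X_t$ are constant and $(\mathbf s,f)$ converges. Maximality of $f$, (R1) and (R2) hold in the limit by continuity. Admissibility also holds in the limit: an edge of positive capacity is saturated by all maximum flows exactly if it lies in a minimum cut, and there are finitely many cuts. ∎

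### 5.2 Price of Anarchy

Let $J\ge2$ be the least integer with $J^J\ge T$, and set $K=7J+1$. Then $K=\Theta(\log T/\log\log T)$.

**Definition 2 (Ladder Tariff).** Choose a residue modulo $3$ uniformly at random. The steps in this residue class receive the *middle levels* $1,\dots,K-1$ in cyclic order. Every other step independently receives one of the *extreme levels* $0$ and $K$, each with probability $1/2$. If $\ell_t$ is the level of step $t$, its price is
$$p_t=\ell_t-\frac{t}{2T}.$$

These prices are tie-free, and each middle level recurs every $21J$ steps. For $t<t'$, we have $p_{t'}-p_t\le K$. This difference is positive exactly if $\ell_{t'}>\ell_t$, and then it is at least $(\ell_{t'}-\ell_t)/2$.

An equilibrium provides one cut $X_t$ per step. We combine these cuts into a potential on $G$ that bounds the optimum. The natural potential of a node, roughly the highest price that its batteries would pay, is only determined up to one level. This noise would be too expensive on the battery edges. The following lemma removes it without increasing the cost on the lines.

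For a sequence $\varphi$, let $\operatorname{up}(\varphi)=\sum_t(\varphi_{t+1}-\varphi_t)^+$.

**Lemma 1 (Smoothing).** There is a map $M:\mathbb R^T\to\mathbb R^T$ with the following properties.

(a) $\|M\varphi-\varphi\|_\infty\le3J$.

(b) $\sum_t(M\varphi-M\varphi')_t^+\le\sum_t(\varphi-\varphi')_t^+$.

(c) If $\theta\le\varphi\le\theta+1$ entrywise, then $\operatorname{up}(M\varphi)\le4J\operatorname{up}(\theta)$.

*Proof.* **One scale.** Fix $\mu>0$. We move an amount $g_t\in[0,\mu]$ from entry $t+1$ to entry $t$, where $g_0=g_T=0$. Entry $t$ then loses $w_t=g_{t-1}-g_t$, and we require $|w_t|\le3$. Let $N_\mu\varphi$ be the unique vector $\psi=\varphi-w$ of least Euclidean norm obtainable in this way. This map preserves the sum of the entries, and hence it commutes with adding a constant.

It also preserves order. Suppose that $\varphi\le\varphi'$ but $\psi_t>\psi'_t$. Then $w_t<w'_t$. So the flow $g-g'$ contains a path into $t$ from some entry $\tau$ with $w_\tau>w'_\tau$, and this entry has $\psi_\tau<\psi'_\tau$. A small multiple of the path can be subtracted from $g$, or added to $g'$, without losing feasibility. Optimality gives $\psi_t\le\psi_\tau$ and $\psi'_\tau\le\psi'_t$. Together these imply $\psi_t<\psi'_t$, a contradiction.

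Varying a single $g_t$ shows that
$$
\begin{aligned}
\psi_{t+1}>\psi_t&\implies g_t=\mu\ \text{ or }\ w_t=-3\ \text{ or }\ w_{t+1}=3,\\
\psi_{t+1}<\psi_t&\implies g_t=0\ \text{ or }\ w_t=3\ \text{ or }\ w_{t+1}=-3.
\end{aligned}\tag{1}
$$
Each alternative in the first line gives $w_{t+1}\ge w_t$, and each in the second gives $w_{t+1}\le w_t$. Hence every strict ascent or descent of $\psi$ is also one of $\varphi$, and
$$\operatorname{up}(\varphi)=\operatorname{up}(\psi)+\operatorname{up}(w).\tag{2}$$
Summation by parts and the inequalities $w_1\le0\le w_T$ give
$$\sum_tw_t^2=\sum_tg_t(w_{t+1}-w_t)\le\mu\operatorname{up}(w),\qquad\sum_t|w_{t+1}-w_t|\le2\operatorname{up}(w).\tag{3}$$

**All scales.** Set $\varphi^0=\varphi$ and $\varphi^j=N_{3J^j}\varphi^{j-1}$, and define $M\varphi=\varphi^J$. Property (a) is immediate. For (b), we argue as in [7]. Let $\bar\varphi$ be the entrywise maximum of $\varphi$ and $\varphi'$. Since $M$ preserves order and sums,
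$$\sum_t(M\varphi-M\varphi')_t^+\le\sum_t(M\bar\varphi-M\varphi')_t=\sum_t(\varphi-\varphi')_t^+.$$

For (c), define $\theta^j$ in the same way and put $w^j=\theta^{j-1}-\theta^j$. Then $\theta^j\le\varphi^j\le\theta^j+1$ for all $j$. Call a pair $a<a'$ a *peak* if
$$\varphi^J_a<\varphi^J_{a+1}=\dots=\varphi^J_{a'},$$
and either $a'=T$ or $\varphi^J_{a'}>\varphi^J_{a'+1}$. Each maximal interval on which $\varphi^J$ is nondecreasing is either constant or ends with a peak. On such an interval, $\varphi^J$ rises by at most one more than $\theta^J$. Therefore
$$\operatorname{up}(\varphi^J)\le\operatorname{up}(\theta^J)+\#\text{peaks}.$$

Consider a peak with $J^{j-1}\le a'-a<J^j$. Such a $j\in[J]$ exists because $T\le J^J$. The ascent of the peak, and its descent if $a'<T$, are also present in $\varphi^j$. Stage $j$ must change some entry of $\varphi^{j-1}$ in the window $[a,a'+1]\cap[T]$ by $3$. Otherwise (1) would give $g_a=3J^j$ and $g_{a'}=0$, although $|g_a-g_{a'}|\le3(a'-a)$. At this entry, $|w^j|\ge2$.

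So either $|w^j|\ge1$ throughout the window, or $w^j$ has total variation at least $1$ on it. Different windows share no pair of consecutive entries. By (3), at most $3J\operatorname{up}(w^j)$ peaks are of the first kind, and at most $2\operatorname{up}(w^j)$ are of the second. Now (2) yields
$$\operatorname{up}(\varphi^J)\le\operatorname{up}(\theta^J)+(3J+2)\sum_j\operatorname{up}(w^j)\le4J\operatorname{up}(\theta).\qquad∎$$

Before drawing the tariff, fix a decomposition of a maximum flow of $G$ into simple paths. Let $F$ be the value of the paths that start in a step of level $0$ and end in a step of level $K$.

A path whose first and last steps differ is counted in $F$ with probability at least $\frac13\cdot\frac14$. The other paths use no battery, so their total value is at most the welfare of any profile. Hence, for every equilibrium notion,
$$\mathrm{OPT}\le\mathbb E[\underline W(\mathbf p)]+12\,\mathbb E[F].\tag{4}$$

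Now fix the tariff and arbitrary sets $X_1,\dots,X_T\subseteq V$. The *cut edges* of step $t$ are its grid edges leaving $X_t\cup\{x\}$. Let $\Gamma_{\rm mid}$ and $\Gamma_{\rm ext}$ be their total capacities over the steps of middle and of extreme level, respectively. For each node $v$, define $a_0(v)=K$ and
$$a_t(v)=\begin{cases}\min(a_{t-1}(v),\ell_t)&\text{if }v\in X_t,\\ \max(a_{t-1}(v),\ell_t)&\text{otherwise.}\end{cases}$$
Finally, let $A=\sum_b\kappa_b\operatorname{up}(a(v^b))$.

**Lemma 2 (Combining the Cuts).** On a static instance, $F\le21\,\Gamma_{\rm mid}+21K\,\Gamma_{\rm ext}+8A$.

*Proof.* Fix a node $v$ and a middle level $k$. Call a step $\tau$ *decisive* for $(v,k)$ if

- it has level $k$, or
- it has level $0$ and $v\in X_\tau$, or
- it has level $K$ and $v\notin X_\tau$.

We also regard $\tau=0$ as decisive, with $X_0=\emptyset$. Let $\chi^k_t(v)=1$ if $v\notin X_\tau$ for the last decisive step $\tau\le t$, and let $\chi^k_t(v)=0$ otherwise. Put $\varphi_t(v)=\sum_k\chi^k_t(v)$. We give $v_t$, and all battery nodes attached to it, the potential $(M\varphi(v))_t$. The *cost* of an edge is its capacity times the positive part of the potential increase along it.

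**Lines.** Let $e=(v,v')$, and suppose that $\chi^k_t(v)=0$ and $\chi^k_t(v')=1$. Let $\tau\le t$ be the last step that is decisive for $(v,k)$ or $(v',k)$. Then $\tau\ge1$ and $t-\tau<21J$. For each of the three possible levels of $\tau$, we must have $v\in X_\tau$ and $v'\notin X_\tau$. So $e_\tau$ is a cut edge.

A cut edge accounts in this way for at most $21J$ pairs $(t,k)$ if its level is a middle one, and for at most $21J\cdot7J$ pairs otherwise. By Lemma 1(b), the lines cost at most $21J(\Gamma_{\rm mid}+7J\Gamma_{\rm ext})$ in total.

**Batteries.** Fix $v$ and omit it from the notation. At a decisive step $\tau$ for $k$, we have $a_\tau\le k$ if $\chi^k_\tau=0$, and $a_\tau\ge k$ if $\chi^k_\tau=1$. Call a decisive step $\tau\ge1$ *idle* if $a$ is constantly $k$ on $[\tau^-,\tau]$, where $\tau^-$ is the preceding decisive step. Let $\tilde\chi^k_t=0$ if the last decisive step up to $t$ is idle, and let $\tilde\chi^k_t=\chi^k_t$ otherwise. Put $\theta=\sum_k\tilde\chi^k$.

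If $\tau$ is idle, then both $\tau^-$ and $\tau$ have level $k$, so they are $21J$ steps apart. Hence $\tilde\chi^k_t\ne\chi^k_t$ implies $k=a_{t-21J}$. This holds for at most one $k$, so $\theta\le\varphi\le\theta+1$.

If $\tilde\chi^k$ rises at $\tau$, then $a_{\tau^-}\le k\le a_\tau$, and $a$ is not constantly $k$ on $[\tau^-,\tau]$. So $a$ crosses $k-\frac12$ or $k+\frac12$ upward within this interval. Each crossing is charged at most twice, which gives $\operatorname{up}(\theta)\le2\operatorname{up}(a)$. By Lemma 1(c), the battery edges cost at most $8JA$ in total.

**Paths.** Among the paths counted in $F$, those whose supply or demand edge is a cut edge have value at most $\Gamma_{\rm ext}$. Every other one has $\varphi=0$ at its first grid node and $\varphi=7J$ at its last. By Lemma 1(a), its potential rises by at least $J$ between these nodes. The potential does not change along transaction edges, so
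$$J(F-\Gamma_{\rm ext})\le21J(\Gamma_{\rm mid}+7J\Gamma_{\rm ext})+8JA.$$
The claim follows from $147J+1\le21K$. ∎

**Theorem 3 (Price of Anarchy, Rationing).** On every static instance, the rationing equilibria of the ladder tariff satisfy
$$\mathbb E[\underline W(\mathbf p)]\ge\frac{\mathrm{OPT}}{949K}=\Omega\!\left(\frac{\log\log T}{\log T}\right)\mathrm{OPT}.$$

*Proof.* Take a rationing equilibrium with flow $f$, sets $X_t$ and welfare $W$. By Observation 2, the level strictly increases along each stint of a path of $f$. So each path uses the grid in at most one step of each level. By (R1), it uses at most one cut edge in that step, and cycles use none. All cut edges are saturated, so $\Gamma_{\rm mid}\le KW$ and $\Gamma_{\rm ext}\le2W$.

The sequence $a(v^b)$ decreases only when $v^b\in X_t$ and increases only when $v^b\notin X_t$. In both cases it moves to $\ell_t$, and its first change is a decrease. Group its changes into maximal runs of decreases and of increases. For each run of increases, let $b$ fill her battery at the last preceding decrease and empty it at the last increase of the run.

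This strategy respects the caps in (R2) and earns at least $\kappa_b\operatorname{up}(a(v^b))/2$. By Observation 1(a), $A\le2\sum_bu_b\le2KW$. Lemma 2 gives $F\le79KW$, and (4) completes the proof. ∎

Lemma 2 also applies when the agents coordinate by themselves. We say that *batteries are small* if each has at most a $1/(2K)$ fraction of the total battery capacity at its node. This describes grids whose nodes are neighborhoods with many households.

**Theorem 4 (Price of Anarchy, Cooperation).** On every static instance with small batteries, the strong equilibria of the ladder tariff satisfy $\mathbb E[\underline W(\mathbf p)]\ge\mathrm{OPT}/O(K^2)$.

*Proof.* At each node, partition the agents into $K$ groups that each hold at least a $1/(2K)$ fraction of its capacity. Filling the groups greedily achieves this. Let $\rho_b\in[K]$ be the index of the group of $b$.

Let $\mathbf s$ be a strong equilibrium with welfare $W$. For $C\subseteq B$, obtain $G^C$ from $G_{\mathbf s}$ by replacing the transaction capacities of each $b\in C$. She may charge without limit in steps of level below $\rho_b$, may discharge without limit in the other steps, and may do nothing else. Let $\Phi(C)$ be the maximum flow value of $G^C$.

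For $C\ne\emptyset$, choose a maximum flow of $G^C$ that minimizes the total flow on the transaction edges of $C$. Let $\mathbf s'_C$ consist of these transactions. Every maximum flow for $(\mathbf s'_C,\mathbf s_{-C})$ is a maximum flow of $G^C$. By minimality, it saturates all transaction edges of $C$. So the deviation is admissible for all members of $C$.

Some member $b$ does not gain from it. Each of her stints earns at least $1/2$ per unit, so at most $2u_b(\mathbf s)$ units pass through her battery. Deleting these paths shows $\Phi(C\setminus\{b\})\ge\Phi(C)-2u_b(\mathbf s)$. Starting from $C=B$ and repeating, we get
$$\Phi(B)\le W+2\sum_bu_b(\mathbf s)\le(2K+1)W.$$

Take a minimum cut of $G^B$, and let $X_t$ be the grid nodes of step $t$ on its source side. Its capacity is $\Phi(B)=\Gamma_{\rm mid}+\Gamma_{\rm ext}+\Gamma_{\rm bat}$, where $\Gamma_{\rm bat}$ comes from battery edges.

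When $a(v^b)$ crosses $\rho_b-\frac12$ downward in step $t$, the unbounded charge edge forces $b_t$ onto the source side. When it crosses upward, $b_t$ is forced onto the sink side. Since $a_0=K$, the cut contains a separate battery edge of $b$ for each upward crossing. The upward crossings of all $K$ thresholds at a node $v$ add up to $\operatorname{up}(a(v))$. Hence $\Gamma_{\rm bat}\ge A/(2K)$.

Lemma 2 now gives $F\le21K\,\Phi(B)\le21K(2K+1)W$, and we conclude with (4). ∎

### 5.3 Lower Bounds for Any Prices

We now show that Theorem 3 is tight. In our instance, energy must be smoothed by $h$ batteries that work at different time scales. Each battery uses up some of the steps in which it can sell, which leaves fewer steps for its predecessor.

**Theorem 5 (Price of Anarchy, Rationing, Any Prices).** For $h\ge2$ and $T\ge2h^{9h+3}$, there is a static instance in which every price profile has a rationing equilibrium of welfare at most $(266/h)\,\mathrm{OPT}$. For tie-free prices, all rationing equilibria satisfy this bound. Consequently, for rationing equilibria on static instances,
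$$\mathrm{PoA}_{\mathrm{ANY}}=\Theta(\log T/\log\log T).$$

*Proof.* By Theorem 2 and the continuity of $W$, it suffices to treat tie-free prices. Put $m=h^3$ and $N=m^3$. We may assume $T=2mN^h$, by giving any further steps no supply or demand.

**The instance.** For each shift $\xi\in[T/2]$, take a separate copy of a directed path $v_1,\dots,v_{h+1}$. For $i\le h$, node $v_i$ has a battery of capacity $c_i=m^{i-1}$, and the line $e_i=(v_i,v_{i+1})$ has capacity $c_i/N^i$. Node $v_{h+1}$ has demand $1$ in every step. Node $v_1$ has supply $1$ in the steps
$$\xi+\sum_{j=1}^hd_jN^j,\qquad d_1,\dots,d_h\in\{0,\dots,m-1\}.$$

For $0\le i\le h$, an *$i$-block* of a copy is an interval of $mN^i$ steps that starts at some $\xi+\sum_{j>i}d_jN^j$. It contains supply $m^i$. For $i\ge1$, its *children* are the $m$ blocks of index $i-1$ inside it, which start $N^i$ steps apart.

Run each line $e_i$ at full capacity during the $i$-blocks. Battery $i$ then receives $c_i$ units during each child and passes them on before the next child starts. So $\mathrm{OPT}$ is the total supply.

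**Good blocks.** Fix a rationing equilibrium with its flow, and let $\sigma(S)$ be the supply used during a block $S$ in its copy. We define *good* blocks from the top down. Each good $i$-block $R$ gets a *ceiling* $\bar p(R)$ with the following property:

(∗) During $R$, line $e_i$ carries at most $3c_i/m$ in total in steps with price above $\bar p(R)$.

All $h$-blocks are good, with ceiling $\infty$. For a good $i$-block $R$ with $i\ge1$, write
$$c=c_i,\qquad\lambda=N^i,\qquad\delta=44/i,\qquad\gamma=2/i,\qquad L=\lceil4/\delta\rceil.$$
A child of $R$ is *light* if it belongs to a run of consecutive children whose average $\sigma$ is at most $\delta c$. It is *marginal* if it is among the first $L$ or the last $L$ children. All other children are good. Children of blocks that are not good are not good either.

If $\delta\ge1$, all children are light. So whenever a good child exists, we have $14/m\le\delta<1$.

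**Ceilings.** Let $S=[\alpha,\beta]$ be a good child of $R$, and let $z_\tau$ be the state of charge of battery $i$. We call the flow on $e_{i-1}$ its *inflow*. During any child $S'$, line $e_i$ carries at most $\eta=c/m^2$. The inflow during $S'$ is at least $\sigma(S')-2c/m$, because the upstream batteries hold at most $2c/m$. In particular, the inflow during $S$ exceeds $3\eta$.

Call $t\in S$ *central* if battery $i$ charges in step $t$ and the inflow exceeds $\eta$ on both $[\alpha,t]$ and $[t,\beta]$. Each of these three conditions excludes at most $\eta$ of the inflow, so central steps exist. Let $t^*$ be the most expensive one, and set $\bar p(S)=p_{t^*}$. Then (∗) holds for $S$, as $3\eta=3c_{i-1}/m$.

Centrality gives $z_\tau>0$ for $t^*\le\tau\le\beta$, and $z_\tau<c$ for $\alpha\le\tau<t^*$. Let $Q=[q_1,q_2]$ be the largest interval with $S\subseteq Q\subseteq[\alpha-L\lambda,\beta+L\lambda]$ such that
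$$z_\tau<c\ \text{ for }q_1\le\tau<\alpha,\qquad z_\tau>0\ \text{ for }\beta\le\tau<q_2.$$
Since $S$ is not marginal, $Q\subseteq R$. Also $|Q|\le(2L+1)\lambda\le11\lambda/\delta$, so $\gamma|Q|\le\lambda/2$.

Let $D(S)$ be the set of steps in $Q\setminus S$ in which battery $i$ discharges at a price of at most $\bar p(R)$. By Observation 2, all these steps are more expensive than $\bar p(S)$.

**Counting sales.** Let $I$ be an interval with $S\subseteq I\subseteq Q$ that contains exactly $n$ complete children. Then $|I|\le3n\lambda$. Since $S$ is not light, the battery charges at least $nc(\delta-3/m)$ during $I$. It discharges at most $\eta$ in $S$, at most $3c/m$ at prices above $\bar p(R)$, and at most $c/\lambda$ per step. Hence
$$|D(S)\cap I|\ge\lambda\left(\frac{n\delta}2+\frac{z_{\min I-1}-z_{\max I}}c\right).$$

If $I$ extends $L\lambda$ steps beyond $S$ on some side, then $n\ge L$, and this bound is at least $\lambda$. Otherwise, $\min I=q_1$ implies $z_{\min I-1}=c$, and $\max I=q_2$ implies $z_{\max I}=0$. In either case,
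$$|D(S)\cap I|\ge\begin{cases}\gamma|I|&\text{if $I$ shares an endpoint with }Q,\\ \gamma|I|+\lambda/2&\text{if }I=Q.\end{cases}\tag{5}$$
In particular, $D(S)\neq\emptyset$, so $\bar p(S)<\bar p(R)$.

**Using up time steps.** Let $Y_i$ be the set of steps $t$ that lie in a good $i$-block $R$ of some copy and satisfy $p_t\le\bar p(R)$. Then $Y_{i-1}\subseteq Y_i$, and $D(S)\subseteq Y_i$ for every good $(i-1)$-block $S$.

Fix $i\ge2$. For $Z\subseteq[T]$, define
$$r(Z)=\min_{U\subseteq[T]}\Big(\gamma|U|+\frac\lambda2\operatorname{comp}(U)+|Z\setminus U|\Big),$$
where $\operatorname{comp}(U)$ is the number of maximal intervals of $U$.

We claim that if $Z\supseteq D(S)$, then every inclusion-maximal minimizer $U$ contains $S$. Otherwise, let $I_0$ be a maximal interval of $Q\setminus U$ that meets $S$. Suppose that $j\in\{0,1,2\}$ of its two ends are the corresponding ends of $Q$. At its other ends it touches $U$. So adding $I_0$ to $U$ changes the objective by at most
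$$\gamma|I_0|+(j-1)\lambda/2-|D(S)\cap I_0|.$$
For $j=0$, this is nonpositive because $\gamma|Q|\le\lambda/2$. For $j\ge1$, it is nonpositive by (5), applied to $I=I_0\cup S$. This contradicts the maximality of $U$ and proves the claim.

Now insert the steps of $Y_i$ into the empty set in order of decreasing price. Each insertion raises $r$ by at most $1$. A step $t\in Y_{i-1}$ lies in a good block $S$ whose set $D(S)$ has already been inserted. By the claim, some minimizer contains $t$, so inserting $t$ does not raise $r$. Therefore
$$r(Y_i)\le|Y_i|-|Y_{i-1}|.$$

Write $y_i=|Y_i|/T$, and let $P_i$ be the fraction of all $i$-blocks that are good. Since $\gamma\le1$, we have $r(Y_i)\ge\gamma|Y_i|$. So $y_{i-1}\le(1-2/i)\,y_i$, and hence
$$y_i\le\frac{i(i-1)}{h(h-1)}.\tag{6}$$
A maximal minimizer $U$ for $Y_i$ contains all good $(i-1)$-blocks. Corresponding blocks of different copies start in different steps, so $|U|\ge P_{i-1}T/2$. From $r(Y_i)\ge\gamma|U|$, we obtain
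$$P_{i-1}\le i\,(y_i-y_{i-1}).\tag{7}$$

**Welfare.** We have $P_h=1$ and $P_0=0$. So every supply step lies in a light or marginal child of a good block. As $L\le h$, the marginal children contain at most a fraction $2h^2/m=2/h$ of the supply.

The light children of good $i$-blocks contain at most a fraction $P_i-P_{i-1}$ of the supply. At most a fraction $2\delta=88/i$ of their supply is used, because a minimal cover by light runs covers each child at most twice. Summing by parts gives
$$\frac W{\mathrm{OPT}}\le\frac2h+88\sum_{i=1}^h\frac{P_i-P_{i-1}}i=\frac{90}h+88\sum_{i=2}^h\frac{P_{i-1}}{i(i-1)}.$$
By (7) and (6), the last sum is at most
$$\sum_{i=2}^h\frac{y_i-y_{i-1}}{i-1}\le\frac{y_h}{h-1}+\sum_{i=2}^{h-1}\frac{y_i}{i(i-1)}\le\frac2h.$$
Thus $W\le(266/h)\,\mathrm{OPT}$. The largest feasible $h$ is $\Theta(\log T/\log\log T)$, which matches Theorem 3. ∎

Finally, we show that the main result fails without fixed capacities or without coordination. Part (a) builds on the alternating instance that is used in [13] for ascending prices.

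**Theorem 6 (Linear Lower Bounds, Any Prices).** We have $\mathrm{PoA}_{\mathrm{ANY}}\ge\lfloor T/2\rfloor$

(a) for rationing equilibria and for strong equilibria, if line capacities may vary over time, and

(b) for Nash equilibria, even on static instances.

*Proof.* (a) We may assume that $T$ is even. An agent $b$ with a unit battery has supply $1$ at her node in each odd step, and demand $1$ in step $T$. For each even $t<T$, attach to her node a private path with nodes indexed $t,\dots,T-1$, each with a unit battery. The line into node $\tau$ has capacity $1$ in step $\tau$ and capacity $0$ otherwise. The last node has demand $1$ in step $T$. Then $\mathrm{OPT}=T/2$, and all energy passes through $b$.

Consider a rationing equilibrium for tie-free prices with welfare above $1$. Then $b$ has two consecutive transactions that are a discharge in some step $t$ and a charge in some step $t'>t$. Observation 2 gives $p_t>p_{t'}$. Applied to the agents on the path for $t$, it also gives $p_t<\dots<p_T$, a contradiction. So the welfare is at most $1$, and Theorem 2 provides such an equilibrium for all other prices.

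For strong equilibria, let $b$ buy one unit in the cheapest odd step and sell it in step $T$ if this is profitable. Nothing else is traded. A coalition can open the path for $t$ only if $p_t<\dots<p_T$, since all agents on this path must gain. So $b$ can sell only in steps from which prices ascend. Cancelling her sales against her subsequent purchases then only raises her profit, and it leaves at most one unit traded. Thus she cannot gain. Without her, no other agent receives energy, so this profile is a strong equilibrium.

(b) Take a line $(v,v')$ of capacity $1$, with a battery of capacity $T$ at each end. There is supply $T$ at $v$ in step $1$ and demand $T$ at $v'$ in step $T$. Then $\mathrm{OPT}=T$. Let both agents carry one unit from step $1$ to step $T$ if $p_T>p_1$, and nothing otherwise. As long as one agent is inactive in the intermediate steps, the other can carry at most one unit, and only from step $1$ to step $T$. So this is a Nash equilibrium with welfare at most $2$. ∎

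## 6 Conclusion

On grids with fixed capacities, posted prices with rationing recover a $\Theta(\log\log T/\log T)$ fraction of the optimal energy flow in the worst case. A tariff that ignores the instance attains this order in expectation, so detailed knowledge of the grid improves the worst case by at most a constant factor. Our constants are large and we have not optimized them.

For strong equilibria, we have not shown that equilibria exist under our tariff, that the bound of Theorem 4 is tight, or that batteries need to be small. It also remains open whether prices that depend on the location can achieve a constant price of anarchy on static grids.
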